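# An arcsine law for SVMs whose Bayes function is not unique

Claude

*Autonomous unpublished manuscript*

## Abstract

If the $\epsilon$-insensitive risk has several minimizers, one expects a support vector machine (SVM) to select one of them as the regularization vanishes. We show that for the Gaussian kernel on an interval it typically selects none. If the target fails to be analytic in a region where it is uniquely determined, then on every interval where it is ambiguous the SVM keeps sweeping between the smallest and the largest conditional minimizer. Along a subsequence of regularization parameters its values follow the arcsine law, and if the target has a jump or a kink, they do so in the full limit. These results extend to rotation invariant distributions in every dimension. Finally, we show that Sobolev kernels do select a minimizer under a local smoothness assumption, but that no kernel with a dense RKHS does so for all distributions.

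## 1 Introduction

Let P be a distribution on $X\times\mathbb R$ with $\mathbb E|y|<\infty$, and let $H$ be a separable reproducing kernel Hilbert space (RKHS) with bounded measurable kernel $k$. For a fixed $\epsilon\ge0$ we write $L_\epsilon(y,t):=\max\{0,|y-t|-\epsilon\}$ and denote by $f_{\mathrm P,\lambda}\in H$ the minimizer of

$$\lambda\|f\|_H^2+\mathbb E_{(x,y)\sim \mathrm P}\,L_\epsilon(y,f(x)).\tag{1}$$

Replacing P by the empirical measure of a sample $D$ of size $n$ gives the SVM $f_{\mathrm D,\lambda}$. For almost every $x$, the conditional risk is minimized on a compact interval $\mathcal M^*(x)$, which can have positive length if $\mathrm P(\,\cdot\,|x)$ has gaps. The measurable selections of $\mathcal M^*$ are the *Bayes functions*.

If $H$ contains a Bayes function, then $f_{\mathrm P,\lambda}$ converges for $\lambda\to0$ to the one of smallest norm, see [9, Section 5.4]. If $H$ is merely dense in $L_1(\mathrm P_X)$, then [8] shows that the distance from $f_{\mathrm P,\lambda}(x)$ to the set $\mathcal M^*(x)$ vanishes in probability. Results on convergence to a function, such as [7], assume that the Bayes function is unique. In their analysis of the number of support vectors, Steinwart and Christmann [10] noted that they could not exclude that $f_{\mathrm P,\lambda}(x)$ is "flipping" between the two sides of $\mathcal M^*(x)$. There this is an obstacle in a proof. Here we ask whether it really happens and, if so, how the values of the SVM are distributed inside $\mathcal M^*(x)$.

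It turns out that for the Gaussian kernel flipping is the rule, and that it obeys a law depending on neither the noise, the kernel width, nor $\epsilon$. We know of no earlier result of this type for SVMs. The closest relatives belong to approximation theory: [6] showed that the alternation points of best uniform polynomial approximations equidistribute along a subsequence, and [1] related the zeros of such approximations to the failure of analyticity. Our count of sign changes adapts the use of Hardy space factorization for functions with a spectral gap, see [5] and the work of Logan described there.

## 2 Main results

We begin with some notation. Let

$$\psi_x(t):=\int L_\epsilon(y,t)\,d\mathrm P(y|x)-\min_{t'}\int L_\epsilon(y,t')\,d\mathrm P(y|x).$$

This function is convex and 1-Lipschitz, and its zero set is $\mathcal M^*(x)$. The excess risk is $\mathcal E(f):=\int\psi_x(f(x))\,d\mathrm P_X(x)$.

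Up to and including Theorem 2.4, $X\subset\mathbb R$ is a compact interval, $\mathrm P_X$ has an almost everywhere positive Lebesgue density, and

$$k(x,x')=w(x)w(x')\sum_{j\ge0}\kappa_j(xx')^j,\qquad \kappa_j>0,\quad \kappa_{j+1}/\kappa_j\to0,\tag{2}$$

where $w$ is an entire function without zeros that is positive on $X$. The Gaussian kernel $\exp(-(x-x')^2/\gamma^2)$ has this form with $w(x)=\exp(-x^2/\gamma^2)$ and $\kappa_j=(2/\gamma^2)^j/j!$.

We distinguish two kinds of compact subintervals of $X$, both of positive length.

- An interval $U$ is *determined* if for almost all $x\in U$ we have $\mathcal M^*(x)=\{f^*(x)\}$ and $\liminf_{t\to0}\psi_x(f^*(x)+t)/t^2>0$. The latter holds, for example, if $\mathrm P(\,\cdot\,|x)$ has a continuous density that is positive at $f^*(x)+\epsilon$.
- An interval $J$ is *ambiguous* if the density of $\mathrm P_X$ is bounded away from zero on $J$ and there are continuous functions $t_-<t_+$ on $J$ with $\mathcal M^*(x)=[t_-(x),t_+(x)]$ for almost all $x\in J$.

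On an ambiguous interval we describe the position of $f(x)$ relative to $\mathcal M^*(x)$ by

$$u[f]:=\frac{2f-t_+-t_-}{t_+-t_-}.$$

We say that a sequence $(f_i)$ *obeys the arcsine law* if, for every ambiguous $J$, every measurable $A\subset J$, and every $a\in(-1,1)$,

$$\mathrm P_X\big(x\in A:u[f_i](x)\le a\big)\;\to\;\mathrm P_X(A)\Big(\frac12+\frac{\arcsin a}{\pi}\Big).\tag{3}$$

Since $A$ is arbitrary, (3) means that the functions oscillate through all of $\mathcal M^*(x)$ in every part of $J$. Our first main result reads as follows.

**Theorem 2.1** *Assume that there is a determined interval $U$ on which $f^*$ does not agree almost everywhere with a real analytic function. Then every sequence $\lambda_n\to0$ with $\inf_n\lambda_{n+1}/\lambda_n>0$ has a subsequence along which $f_{\mathrm P,\lambda_n}$ obeys the arcsine law. In particular, for almost every $x$ in every ambiguous interval, each point of $\mathcal M^*(x)$ is a cluster point of $(f_{\mathrm P,\lambda_n}(x))$.*

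For the usual singularities no subsequence is needed. We call an interior point $x_0$ of $X$ a *singular point* if the following conditions hold in a neighborhood of $x_0$.

- The density of $\mathrm P_X$ is positive and $C^\infty$.
- $\mathrm P(\,\cdot\,|x)$ is the translate by $f^*(x)$ of a fixed noise distribution. This distribution has a continuous density $q$ with $q(\epsilon)+q(-\epsilon)>0$, and its $L_\epsilon$-risk is minimized at $0$.
- $f^*(x)=g_0(x)+g_1(x)s(x-x_0)$, where $g_0,g_1\in C^\infty$ and $g_1(x_0)\ne0$. Here $s(z)=c_\pm|z|^\alpha$ for $\pm z>0$, with $\alpha\ge0$, and $s$ does not agree with a polynomial on $\mathbb R\setminus\{0\}$.

The last condition covers every piecewise $C^\infty$ function that has a jump in its value or in some derivative at $x_0$.

**Theorem 2.2** *If* P *has a singular point, then $f_{\mathrm P,\lambda_n}$ obeys the arcsine law for every sequence $\lambda_n\to0$.*

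To illustrate this, let $x$ be uniform on $[-1,1]$, let $J:=[1/2,3/4]$, and let

$$y=c|x|+\xi,\tag{4}$$

where $\xi$ is standard normal for $x\notin J$ and uniform on $\{\epsilon+1\le|\xi|\le\epsilon+2\}$ for $x\in J$. Then $\mathcal M^*(x)=c|x|+[-1,1]$ on $J$. For $c=0$ we have $f_{\mathrm P,\lambda}=0$ for all $\lambda$. For every $c\neq0$, however small, the kink at the origin makes the SVM oscillate on $J$ with the full amplitude 1.

The proofs also bound the frequency of this oscillation from below. Define

$$N:=N(\lambda):=\max\{j:\kappa_j\ge\lambda\}.$$

Along the sequences of both theorems, and for every $\delta>0$, the function $u[f_{\mathrm P,\lambda}]$ passes at least $(\omega(J)-o(1))N$ times between the levels $\pm(1-\delta)$, where $\omega$ is the Chebyshev distribution on $X$, see (14). For the Gaussian kernel, $N\sim\log(1/\lambda)/\log\log(1/\lambda)$, which grows slowly.

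Both theorems carry over to the empirical SVM.

**Corollary 2.3** *Let $\lambda_n\to0$ and $\lambda_n^2n\to\infty$. In the situation of Theorem 2.2, the convergence (3) holds in probability for $f_{\mathrm D,\lambda_n}$. In the situation of Theorem 2.1, it does so along a subsequence. In both cases, if an ambiguous interval exists, there is no function to which $f_{\mathrm D,\lambda_n}$ converges in probability.*

These results also apply to the Gaussian kernel on a centered ball in $\mathbb R^d$ if P is invariant under orthogonal transformations of $x$. Indeed, $f_{\mathrm P,\lambda}$ is then radial by uniqueness, so it is the SVM for the kernel averaged over these transformations. In the variable $r=\|x\|^2$, the averaged kernel has the form (2) with $w(r)=e^{-r/\gamma^2}$ and $\kappa_j=\Gamma(d/2)/(\gamma^{4j}j!\,\Gamma(j+d/2))$. The assumptions then refer to the distribution of $(\|x\|^2,y)$.

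The next result shows that some failure of analyticity is needed.

**Theorem 2.4** *Assume that there is a determined interval and that some Bayes function $f^*$ is the restriction of an entire function. Then $f_{\mathrm P,\lambda}\to f^*$ uniformly on $X$ for $\lambda\to0$, whether or not $f^*\in H$.*

As a consequence, the subsequence in Theorem 2.1 cannot be avoided. To see this, replace $c|x|$ in (4) by $g\in C(X)$. By the strong convexity of (1), $f_{\mathrm P,\lambda}$ depends continuously on $g$. Hence the $g$ with $\liminf_n\|f_{\mathrm P,\lambda_n}-g\|_\infty=0$ form a $G_\delta$ set, and by Theorem 2.4 this set contains the polynomials. By Baire's theorem it also contains nowhere differentiable functions.

Our results leave open targets that are analytic but not entire, as well as distributions without symmetry in dimension $d\ge2$. Let us now turn to other kernels. For Sobolev kernels, a singularity away from the ambiguous region does not cause flipping.

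**Theorem 2.5** *Let $X\subset\mathbb R^d$ be a bounded Lipschitz domain, let $\mathrm P_X$ have a density that is bounded away from zero, and let $H=W_2^m(X)$ with its usual inner product, where $m>d/2$ is an integer. Assume that $\mathcal M^*(x)$ is a singleton for almost all $x$ outside a compact set $K\subset X$, and that some Bayes function belongs to $W_2^m(\Omega)$ for an open set $K\subset\Omega\subset X$. Then, for $\lambda\to0$, $f_{\mathrm P,\lambda}$ converges to a Bayes function in $L_1(\mathrm P_X)$ and uniformly on $K$.*

In example (4), the Sobolev SVMs therefore converge while the Gaussian SVM does not. Without regularity assumptions on P, however, no kernel helps.

**Theorem 2.6** *Let $\nu$ be an atomless distribution on a measurable space $X$, let $H$ be dense in $L_1(\nu)$, and let $\delta\in(0,1)$. Then there is a distribution* P *with $\mathrm P_X=\nu$, bounded labels, and atomless conditional distributions such that $\mathcal M^*(x)=[-1,1]$ on a set of measure at least $1-\delta$ and every Bayes function is the $L_1(\nu)$-limit of $f_{\mathrm P,\lambda_i}$ for some sequence $\lambda_i\to0$.*

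Finally, we return to sparsity. Let $t_\lambda^*(x)$ be the point of $\mathcal M^*(x)$ closest to $f_{\mathrm P,\lambda}(x)$. In [10, Corollary 2.5] the asymptotic fraction of support vectors is enclosed between $\liminf\mathrm P(|y-t^*_\lambda(x)|>\epsilon)$ and $\limsup\mathrm P(|y-t^*_\lambda(x)|\ge\epsilon)$. Because of flipping, the equality of these bounds for atomless conditional distributions was left open in [10, (7)].

Although flipping does occur, the equality is true. For atomless conditional distributions we have $\psi_x'(t)=\mathrm P(y<t-\epsilon|x)-\mathrm P(y>t+\epsilon|x)$. The first probability is nondecreasing in $t$ and the second is nonincreasing. They coincide on $\mathcal M^*(x)$, so both are constant there. Hence *the fraction of support vectors converges even when the decision functions do not.*

## 3 Proofs

We write $f_\lambda:=f_{\mathrm P,\lambda}$ and denote the supremum norm on a set $U$ by $\|\cdot\|_U$. Constants $c,C>0$ never depend on $\lambda$. Comparing $f_\lambda$ with $0$ in (1) gives

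$$\lambda\|f_\lambda\|_H^2+\mathcal E(f_\lambda)\le\mathcal E(0).\tag{5}$$

The first lemma collects standard facts and holds for arbitrary $X$.

**Lemma 3.1** *Let $H$ be dense in $L_1(\mathrm P_X)$. Then $(f_\lambda)$ is bounded in $L_1(\mathrm P_X)$, and for $\lambda\to0$ we have $\mathcal E(f_\lambda)\to0$ and $\operatorname{dist}(f_\lambda,\mathcal M^*)\to0$ in $L_1(\mathrm P_X)$. Moreover, there is a measurable $h_\lambda:X\to[-1,1]$ with $-h_\lambda(x)\in\partial\psi_x(f_\lambda(x))$ almost surely and*

$$2\lambda\langle f_\lambda,g\rangle_H=\int g\,h_\lambda\,d\mathrm P_X,\qquad g\in H.\tag{6}$$

*In particular, for almost all $x$,*

$$h_\lambda(x)\big(t-f_\lambda(x)\big)\ge0\qquad\text{for all }t\in\mathcal M^*(x).\tag{7}$$

***Proof:*** Denseness and the Lipschitz continuity of $L_\epsilon$ give $\mathcal E(f_\lambda)\to0$. With $W(x):=2\mathbb E(|y|\,|x)+\epsilon$ we have $|t|\le\psi_x(t)+W(x)$. This gives the $L_1$-bound, as well as $\operatorname{dist}(t,\mathcal M^*(x))\le\psi_x(t)+2W(x)$. By convexity, $\psi_x(t)\to0$ forces this distance to vanish. Dominated convergence along almost surely convergent subsequences then yields the $L_1$-convergence.

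The general representer theorem [9, Theorem 5.8] states that $2\lambda f_\lambda=-\mathbb E\,h(x,y)k(x,\cdot)$ for a measurable selection $h(x,y)\in\partial L_\epsilon(y,f_\lambda(x))$. We take $h_\lambda(x):=-\mathbb E(h|x)$. Then (7) follows from the subgradient inequality. ∎

Until the proof of Theorem 2.5, the kernel is given by (2). Then $H$ consists of the functions $w\sum_jc_jx^j$ with finite squared norm $\sum_jc_j^2/\kappa_j$. It contains $wp$ for every polynomial $p$, and hence it is dense in $L_1(\mathrm P_X)$.

We need the following classical facts, see [3, 4]. Here $U$ is a compact interval and $p$ is a polynomial of degree at most $m$, where $m\geq1$.

**(P1)** Bernstein's inequality states that $|p(z)|\le\rho^m\|p\|_U$ inside the Bernstein ellipse of $U$ with parameter $\rho>1$. In particular, $\|p\|_X$ and the coefficients of $p$ are bounded by $C^m\|p\|_U$.

**(P2)** The Markov and Nikolskii inequalities give $\|p^{(l)}\|_U\le C_l\,m^{2l+2}\int_U|p|\,dx$ for $l\ge0$.

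**(P3)** If $\varrho>0$ almost everywhere on $U$ and $\delta>0$, then $\|p\|_U\le C_\delta e^{\delta m}\int_U|p|\varrho\,dx$. Indeed, for each $\tau\in(0,1)$ we have $|p|\le C_\tau\int_U|p|\varrho\,dx$ outside a set of measure $\tau|U|$. Remez' inequality extends this bound to $U$ at the cost of the Chebyshev factor $T_m(\frac{1+\tau}{1-\tau})$, which is at most $e^{\delta m}$ for small $\tau$.

**(P4)** Let $I_1,I_2\subset X$ be compact intervals with $I_1\subset\operatorname{int}I_2$. Then there is a polynomial $\chi:X\to[0,1]$ of degree at most $m$ with $1-\chi\le2e^{-cm}$ on $I_1$ and $\chi\le2e^{-cm}$ outside $I_2$. To see this, take the Bernstein polynomial of the indicator of an intermediate interval and apply Hoeffding's inequality.

We call a quantity *negligible* if it is $O(e^{-MN})$ for every $M$ as $\lambda\to0$. Furthermore, we define

$$G_\lambda(m):=\sup\Big\{\Big|\int p\,w\,h_\lambda\,d\mathrm P_X\Big|:\deg p\le m,\ \|p\|_X\le1\Big\}.$$

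The next lemma shows that $f_\lambda$ essentially contains only degrees below $N$, and $h_\lambda$ only degrees above $N$.

**Lemma 3.2** *Let $\eta\in(0,1)$.*

*(i) There are polynomials $p_\lambda$ of degree at most $(1+\eta)N$ such that $\|p_\lambda\|_X\le e^{o(N)}$ and $\|(f_\lambda-wp_\lambda)^{(l)}\|_X$ is negligible for every $l\ge0$.*

*(ii) The quantity $\lambda\|wp\|_H^2$ is negligible, uniformly over all $p$ with $\deg p\le(1-\eta)N$ and $\|p\|_X\le1$. Moreover, $G_\lambda((1-\eta)N)$ is negligible.*

***Proof:*** (i) Write $f_\lambda=w\sum c_jx^j$ and fix $M$. By (5), $\kappa_{N+1}<\lambda$, and $\kappa_{j+1}/\kappa_j\to0$, we have

$$|c_j|\le C\sqrt{\kappa_j/\lambda}\le Ce^{-M(j-N-1)}$$

for all $j>N$ once $\lambda$ is small. Since $M$ is arbitrary, the sum of the terms with $j>(1+\eta)N$ is negligible on every fixed complex disc, and hence so are its derivatives. Let $p_\lambda$ be the sum of the other terms. The bound on $\|p_\lambda\|_X$ follows from (P3) and the $L_1$-bound of Lemma 3.1.

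(ii) Let $m:=\lfloor(1-\eta)N\rfloor$. For small $\lambda$ we have $\min_{j\le m}\kappa_j=\kappa_m$. Hence (P1) gives $\lambda\|wp\|_H^2\le C^N\kappa_N/\kappa_m$, which is negligible. By (5) and (6), $|\int pwh_\lambda\,d\mathrm P_X|\le C\sqrt\lambda\,\|wp\|_H$. ∎

We further need a local version of the Sturm–Hurwitz principle, by which a function without low frequencies has many zeros. We write $\hat v(j):=\frac1{2\pi}\int v(\theta)e^{-ij\theta}d\theta$.

**Lemma 3.3** *There is an absolute constant $C_0$ such that for every $\eta\in(0,1/10)$ there is an $M$ with the following property. Let $N\ge M$, and let $v$ be a real trigonometric polynomial of any degree with*

$$\|v\|_\infty<e^{2\eta N},\qquad\max_{0\le j\le(1-\eta)N}|\hat v(j)|<e^{-MN},\qquad\max_{0\le j\le(1+\eta)N}|\hat v(j)|>e^{-2\eta N}.\tag{8}$$

*Assume that $F(z):=\hat v(0)+2\sum_{j\ge1}\hat v(j)z^j$ has no zero on the unit circle. Then $v$ has at least $(|I|/\pi-C_0\sqrt\eta)N$ zeros in every interval $I\subset[0,\pi]$.*

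***Proof:*** We take $M\ge1/\eta$. Let us first show that $F$ has many zeros near the origin. By (8) and Cauchy's estimate, for $r\le1/2$,

$$e^{-2\eta N}r^{(1+\eta)N}\le\max_{|z|=r}|F(z)|\le4e^{-MN}+4e^{2\eta N}r^{(1-\eta)N}.\tag{9}$$

Let $m(r)$ be the mean of $\log|F|$ over $|z|=r$. The upper bound in (9) gives $m(e^{-M})\le N-(1-\eta)MN$, and it gives $\log|F|\le0$ for $|z|\le\eta$.

At half the radius of a disc, the Poisson kernel lies between $1/3$ and $3$. By subharmonicity we thus have $\log|F(z)|\le m(\eta)/3$ for $|z|=\eta/2$. The lower bound in (9) now yields $m(\eta)\ge-C_\eta N$, where $C_\eta$ depends only on $\eta$.

If $Z$ is the number of zeros of $F$ in $|z|\le\eta$, counted with multiplicity, then Jensen's formula shows $m(\eta)-m(e^{-M})\le ZM$. For $M\ge(1+C_\eta)/\eta$ we conclude

$$Z\ge\ell:=\lceil(1-2\eta)N\rceil.$$

Next we bound $\log|F|$ on the unit circle. Let $B_1$ be the Blaschke product formed with $\ell$ of these zeros. On $|z|=1/2$ we have $|B_1|\le(1/2+\eta)^\ell$, and therefore (9) gives

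$$\max_{|z|=1/2}|F/B_1|\ge e^{-2\eta N}2^{-3\eta N}(1+2\eta)^{-N}\ge e^{-7\eta N}.$$

Let $m_+$ and $m_-$ be the means of the positive and negative parts of $\log|F|$ over the unit circle, where $|F/B_1|=|F|$. Subharmonicity gives $-7\eta N\le3m_+-m_-/3$. Parseval's identity and Jensen's inequality give $m_+\le\log(1+\sqrt2e^{2\eta N})\le3\eta N$. Hence $m_++m_-\le51\eta N$.

Finally, write $F=BO$, where $B$ is the Blaschke product of all zeros in the unit disc and $O$ has no zeros in the closed disc. A zero $a$ contributes $(1-|a|^2)/|e^{i\theta}-a|^2\ge(1-|a|)/(1+|a|)$ to the derivative of $\arg B(e^{i\theta})$. This derivative is therefore at least $(1-2\eta)\ell$.

Up to a constant, $\arg O(e^{i\theta})$ is the conjugate function of $\log|F(e^{i\theta})|$. Kolmogorov's inequality $|\{|\tilde g|>t\}|\le C\|g\|_1/t$, see [11], shows that the conjugate function exceeds $\sqrt\eta N$ in modulus only on a set of measure at most $C\sqrt\eta$. Unless the assertion is trivial, we can choose $\theta_1<\theta_2$ in $I$ outside this set with $\theta_2-\theta_1\ge|I|-C'\sqrt\eta$. Between these points, $\arg F(e^{i\theta})$ increases by at least $(|I|-C''\sqrt\eta)N$. All three constants are absolute. Since $v(\theta)=\operatorname{Re}F(e^{i\theta})$ vanishes whenever this argument lies in $\pi/2+\pi\mathbb Z$, the assertion follows. ∎

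We call a sequence $\lambda_i\to0$ *active* if, for every $\eta>0$, all but finitely many of its members satisfy

$$G_\lambda\big((1+\eta)N\big)\ge e^{-\eta N}.\tag{10}$$

The following proposition is the core of the argument. Lemma 3.3 forces $f_\lambda$ to cross $\mathcal M^*$ as often as its degree allows, and it can do so only by moving like a cosine.

**Proposition 3.4** *Along every active sequence, $f_\lambda$ obeys the arcsine law.*

***Proof:*** All limits are taken along the given sequence. Write $X=[x_1-x_2,x_1+x_2]$ and substitute $x=x_1+x_2\cos\theta$. Functions on $X$ then become even periodic functions, and polynomials become trigonometric polynomials of the same degree. In this proof, lengths and derivatives refer to $\theta\in[0,\pi]$.

Fix an ambiguous $J$, a compact interval $I\subset\operatorname{int}J$, and $\eta\in(0,1/10)$. Put $u:=u[f_\lambda]$ and $N':=(1+\eta)N$.

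*Step 1: replacing $u$ by a polynomial.* Choose compact intervals $I\subset I_1\subset I_2\subset J$, each contained in the interior of the next. We have $u=A_0f_\lambda/w-B_0$ with continuous functions $A_0>0$ and $B_0$ on $J$. By Weierstrass' theorem there are polynomials $A,B$, independent of $\lambda$, with

$$|Af_\lambda/w-B-u|\le\tfrac\eta2(1+|u|)\qquad\text{on }J.$$

Take $p_\lambda$ from Lemma 3.2 with $\eta/3$ in place of $\eta$, and take $\chi$ from (P4) with $m=\lfloor\eta N/3\rfloor$. For small $\lambda$, the polynomial $S:=\chi\cdot(Ap_\lambda-B)$ has degree at most $N'$ and satisfies

$$|S-u|\le\eta(1+|u|)\qquad\text{on }I_1.\tag{11}$$

Moreover, $|S|\le|u|+\eta(1+|u|)$ on $I_2$, and $S\to0$ uniformly outside $I_2$. By Lemma 3.1, $(|u|-1)_+\to0$ in $L_1(I_2,d\theta)$. Consequently,

$$\int_{-\pi}^{\pi}\big(|S|-1-2\eta\big)_+\,d\theta\to0.\tag{12}$$

In particular, the Fourier coefficients of $S$ are bounded, and so $\|S'\|_\infty\le CN^2$.

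*Step 2: $S$ makes many sweeps.* Let $E_\pm:=\{\theta\in I:\pm S(\theta)\ge1-3\eta\}$. These sets are disjoint finite unions of closed intervals. Let $\sigma$ be the number of changes from one set to the other as $\theta$ runs through $I$.

Let $\mu$ be the even signed measure on the circle whose image on $X$ is $wh_\lambda\,d\mathrm P_X$. Let $v_0$ be its convolution with a smooth even probability density supported in $[-N^{-3},N^{-3}]$. By (7), almost everywhere on $I_1$ the inequality $h_\lambda>0$ implies $u\le-1$, and hence $S\le-1+2\eta$ by (11). Likewise, $h_\lambda<0$ implies $S\ge1-2\eta$. Since $\|S'\|_\infty\le CN^2$, we obtain for small $\lambda$

$$I\cap\{v_0>0\}\subset E_-,\qquad I\cap\{v_0<0\}\subset E_+.\tag{13}$$

We claim that $v_0$ satisfies (8) for small $\lambda$. The first condition holds because $\|v_0\|_\infty\le CN^3$, and the second follows from Lemma 3.2(ii). For the third, expanding $p$ in Chebyshev polynomials gives $G_\lambda(N')\le CN\max_{0\le j\le N'}|\hat\mu(j)|$. Since $|\hat v_0(j)|\ge|\hat\mu(j)|/2$ for these $j$, the claim follows from (10).

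For each of the $\sigma$ changes, pick a zero of $S$ in the gap between the two sets. By (13), $v_0$ vanishes near these points. Moreover, there is a periodic $C^1$ function $v_1$ that has simple zeros at these points, has no other zeros in $I$, and satisfies $v_0v_1\ge0$ on $I$.

For small $\tau>0$, the function $v_0+\tau v_1$ satisfies (8) and has exactly $\sigma$ zeros in $I$, all of them simple and interior. These properties persist under small $C^1$ perturbations, so they are shared by some trigonometric polynomial $v$. Replacing $F(z)$ by $F(rz)$ for a suitable $r$ close to 1, we may also assume that $F$ has no zeros on the unit circle. Lemma 3.3 now gives

$$\sigma\ge\big(|I|/\pi-C_0\sqrt\eta\big)N.\tag{14}$$

*Step 3: $S$ cannot move faster than a cosine.* For $\beta\in(0,\pi)$, Boas' interpolation formula, see [2, Chapter 11], reads

$$S(\theta)\cos\beta+\frac{S'(\theta)}{N'}\sin\beta=\sum_{j\in\mathbb Z}\frac{(-1)^j\sin^2\beta}{(\beta+j\pi)^2}\,S\Big(\theta+\frac{\beta+j\pi}{N'}\Big).$$

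It can be checked by expanding $t\mapsto(\cos\beta+it\sin\beta)e^{-i\beta t}$ in a Fourier series on $[-1,1]$. The absolute values of the coefficients sum to 1. By Jensen's inequality, (12) thus remains true when $S$ is replaced by the left hand side.

Put $\rho:=1+3\eta$. Taking the maximum over a sufficiently fine finite set of angles $\beta$ shows that

$$\Delta:=\Big(\sqrt{S^2+(S'/N')^2}-\rho\Big)_+\to0\qquad\text{in }L_1.$$

Moreover,

$$|S'|/N'\le\sqrt{(\rho^2-S^2)_+}+\Delta+\sqrt{2\rho\Delta}.\tag{15}$$

*Step 4: conclusion.* Let $[a_1,a_2]\subset(-1+3\eta,1-3\eta)$. Every value in this interval is taken by $S$ at least $\sigma$ times on $I$. By (15), a change of variables, and (14),

$$
\begin{aligned}
\big|\{\theta\in I:S\in[a_1,a_2]\}\big|&\ge\frac1{N'}\int_I\frac{\mathbf 1_{[a_1,a_2]}(S)\,|S'|}{\sqrt{\rho^2-S^2}}\,d\theta-o(1)\\
&\ge\frac{|I|/\pi-C_0\sqrt\eta}{1+\eta}\int_{a_1}^{a_2}\frac{da}{\sqrt{\rho^2-a^2}}-o(1).
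\end{aligned}
$$

On the set on the left, (11) gives $|u-S|\le3\eta$. Letting $\eta\to0$, we find for every open interval $\mathcal O\subset(-1,1)$ that

$$\liminf\big|\{\theta\in I:u\in\mathcal O\}\big|\ge|I|\int_{\mathcal O}\frac{da}{\pi\sqrt{1-a^2}}.$$

For $\mathcal O=(-1,a)$ and $\mathcal O=(a,1)$, the right hand sides add up to $|I|$. Hence

$$|\{\theta\in I:u\le a\}|\to|I|\Big(\frac12+\frac{\arcsin a}\pi\Big).$$

The indicators of the intervals $I$ span a dense subspace of $L_1(J,d\theta)$, and $\mathbf 1_A\,d\mathrm P_X$ has a density with respect to $d\theta$. This gives (3). ∎

It remains to find active sequences. On a determined interval $U$, convexity gives a measurable $c:U\to(0,1]$ with $\psi_x(f^*(x)+t)\ge c(x)\min\{t^2,|t|\}$ for all $t$ and almost all $x$. Therefore

$$\int_Uc\,|f-f^*|\,d\mathrm P_X\le\mathcal E(f)+\sqrt{\mathcal E(f)}.\tag{16}$$

***Proof of Theorem 2.1:*** Assume that $(\lambda_n)$ has no active subsequence. Since (10) becomes weaker as $\eta$ grows, a diagonal argument gives an $\eta\in(0,1)$ for which (10) fails for all large $n$.

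From $\inf\lambda_{n+1}/\lambda_n>0$ and $\kappa_{j+1}/\kappa_j\to0$ we get $N(\lambda_{n+1})\le N(\lambda_n)+1$ for large $n$. Thus every large integer $j$ equals $N(\lambda_n)$ for some $n$. We denote the corresponding functions by $f_j$, $h_j$, and $p_j$, where Lemma 3.2 is used with $\eta/2$.

The polynomial $p_{j+1}-p_j$ has degree at most $(1+\eta)j$ and norm at most $e^{o(j)}$. For large $j$, the subgradient inequality and the failure of (10) thus give

$$\mathcal E(f_j)-\mathcal E(f_{j+1})\le\int(f_{j+1}-f_j)h_j\,d\mathrm P_X\le e^{-\eta j/2}.$$

Since $\mathcal E(f_j)\to0$, summation yields $\mathcal E(f_j)\le Ce^{-\eta j/2}$. Now (16) and (P3) show $\|p_{j+1}-p_j\|_U\le Ce^{-\eta j/8}$. By (P1), the sequence $(p_j)$ converges uniformly on a complex neighborhood of $U$. By (16), its analytic limit equals $f^*/w$ almost everywhere on $U$, which is a contradiction. Proposition 3.4 now gives the first assertion.

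For the second assertion, fix rational numbers $-1<a<a'<1$ and an index $n_0$. Let $A$ be the set of $x\in J$ with $u[f_{\lambda_n}](x)\notin(a,a']$ for all $n\ge n_0$. Applying (3) to $a$ and $a'$ shows $\mathrm P_X(A)=0$. There are only countably many such sets, so the assertion follows. ∎

The next proof uses a dilation identity of Pohozaev type at the singular point.

***Proof of Theorem 2.2:*** By Proposition 3.4, it suffices to derive a contradiction from the assumption that, for some $\eta\in(0,1)$, (10) fails along a sequence $\lambda\to0$. We write $O(N^{-\infty})$ for quantities that decay faster than every power of $N$ along this sequence.

Let $V$ be a compact interval around $x_0$ on which the conditions for a singular point hold and $g_1\ne0$. Take $p_\lambda$ from Lemma 3.2 with $\eta/3$. Lemma 3.1 and (P2) give

$$\|p_\lambda^{(l)}\|_V+\|f_\lambda^{(l)}\|_V\le C_lN^{2l+2}.\tag{17}$$

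We first show that, for every $\varphi\in C_c^\infty(\operatorname{int}V)$,

$$\int\varphi h_\lambda\,dx,\quad\int\varphi f_\lambda h_\lambda\,dx,\quad\int\varphi f_\lambda'h_\lambda\,dx\quad\text{are }O(N^{-\infty}).\tag{18}$$

Since $w$ and the density of $\mathrm P_X$ are smooth and positive on $V$, it suffices to treat $\int\varphi\,p\,wh_\lambda\,d\mathrm P_X$ for $p\in\{1,p_\lambda,p_\lambda'\}$. By Jackson's theorem [4], there are polynomials $\varphi_N$ of degree at most $\eta N/3$ with $\|\varphi-\varphi_N\|_X=O(N^{-\infty})$. Take $\chi$ from (P4) with $I_1\supset\operatorname{supp}\varphi$, $I_2=V$, and $m=\lfloor\eta N/3\rfloor$.

From (17) and $\|p\|_X\le e^{o(N)}$ we get $\|\chi p\|_X\le CN^4$ and $\|\varphi p-\varphi_N\chi p\|_X=O(N^{-\infty})$. The polynomial $\varphi_N\chi p$ has degree at most $(1+\eta)N$, so its integral against $wh_\lambda\,d\mathrm P_X$ is at most $CN^4e^{-\eta N}$ in modulus. This proves (18).

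On $V$ we have $\psi_x(f^*(x)+t)=\psi(t)$ for a fixed function $\psi$ with $\psi''(t)=q(t-\epsilon)+q(t+\epsilon)$. Since $\psi''(0)>0$ and $\psi$ is convex and Lipschitz, there are $c,C_1>0$ with

$$c\min\{t^2,|t|\}\le\psi(t)\le t\psi'(t)\le C_1\psi(t).\tag{19}$$

Put $r:=f_\lambda-f^*$, so that $h_\lambda=-\psi'(r)$ almost everywhere on $V$. The function $f^*$ is smooth away from $x_0$. For every nonnegative $\varphi\in C_c^\infty(\operatorname{int}V\setminus\{x_0\})$, (18) and (19) therefore give

$$\int\varphi\,\psi(r)\,dx\le-\int\varphi\,r\,h_\lambda\,dx=O(N^{-\infty}).\tag{20}$$

We now extend this estimate across $x_0$. Let $z:=x-x_0$ and $b:=\alpha+zg_1'/g_1$. Since $zs'(z)=\alpha s(z)$, we have, for $z\neq0$,

$$zr'-br=zf_\lambda'-bf_\lambda-(zg_0'-bg_0).$$

The singular term has cancelled. Choose $\zeta\in C_c^\infty(\operatorname{int}V)$ with $0\le\zeta\le1$ and $\zeta=1$ near $x_0$, and with support so small that $b\ge-1/(2C_1)$ on it. By (18),

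$$\int\zeta\,(zr'-br)\,\psi'(r)\,dx=O(N^{-\infty}).$$

We integrate $\zeta z\,(\psi(r))'$ by parts on both sides of $x_0$. No boundary term appears, since $r$ is bounded and $z$ vanishes at $x_0$. Together with (19) and (20), this yields

$$\frac12\int\zeta\psi(r)\,dx\le\int\zeta\big(\psi(r)+b\,r\psi'(r)\big)dx=-\int z\zeta'\psi(r)\,dx+O(N^{-\infty})=O(N^{-\infty}).$$

By (19) and the Cauchy–Schwarz inequality, $\int\zeta|f_\lambda-f^*|\,dx=O(N^{-\infty})$.

This is incompatible with the singularity. Fix an integer $l\ge\alpha+1$, and let $\Delta_t^l$ be the $l$-th difference with step $t$. If $\Delta_1^ls$ vanished almost everywhere, then by homogeneity so would $\Delta_t^ls$ for all $t>0$, and $s$ would be a polynomial. Hence $\int_{-R}^R|\Delta_1^ls|>0$ for some $R$. Uniformly for $|z|\le R$, we have

$$\Delta_t^lf^*(x_0+tz)=t^\alpha g_1(x_0)\Delta_1^ls(z)+O(t^{\alpha+1}).$$

For small $t>0$, this expansion and (17) give

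$$ct^\alpha\le\int_{-R}^R\big|\Delta_t^lf^*(x_0+tz)\big|\,dz\le Ct^lN^{2l+2}+Ct^{-1}\int\zeta|f_\lambda-f^*|\,dx.$$

For $t:=N^{-2l-3}$ the right hand side is $o(t^\alpha)$, which is the desired contradiction. ∎

***Proof of Corollary 2.3:*** After rescaling the kernel and $\lambda$, we may assume $\|k\|_\infty\le1$. By [10, (22)], for fixed $\delta>0$ and large $n$ we have $\|f_{\mathrm D,\lambda_n}-f_{\lambda_n}\|_\infty\le\delta$ with probability at least $1-3e^{-\delta^2\lambda_n^2n/16}$. Since the limit in (3) is continuous in $a$, the first two assertions follow.

If $f_{\mathrm D,\lambda_n}$ converged in probability to some $f$, then so would $f_{\lambda_n}$. For all but countably many $a\in(-1,1)$, the limit in (3) would then equal $\mathrm P_X(A\cap\{u[f]\le a\})$ for every $A\subset J$. This fails for $A=\{u[f]\le a\}$ or for its complement in $J$. ∎

***Proof of Theorem 2.4:*** Let $p$ be the Taylor polynomial of degree $\lfloor N/2\rfloor$ of the entire function $f^*/w$. Then $\|wp-f^*\|_X$ is negligible, and by Lemma 3.2(ii) so is $\lambda\|wp\|_H^2$. Comparing $f_\lambda$ with $wp$ in (1) shows that $\mathcal E(f_\lambda)$ is negligible.

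Take $p_\lambda$ from Lemma 3.2(i), and let $U$ be a determined interval. By (16) and (P3), $\|p_\lambda-p\|_U$ is negligible. By (P1), so is $\|p_\lambda-p\|_X$. ∎

***Proof of Theorem 2.5:*** Let $g\in W^m_{2,\mathrm{loc}}(\Omega)$ satisfy $g(x)\in\mathcal M^*(x)$ almost everywhere on $\Omega$, and let $0\le\varphi\in C_c^\infty(\Omega)$. Then $\varphi(f_\lambda-g)\in H$, so (6) and (7) give

$$\langle f_\lambda,\varphi(f_\lambda-g)\rangle_H\le0.\tag{21}$$

We first derive a Caccioppoli estimate. Let $g$ be the Bayes function from the assumption, and let $r:=f_\lambda-g$, which is bounded in $L_1(\Omega)$ by Lemma 3.1. Fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$, and put

$$a:=d+1,\qquad b_j:=\|\zeta^{a+j}\nabla^jr\|_{L_2},\qquad B:=b_0+\dots+b_{m-1}.$$

Leibniz' rule in (21) with $\varphi=\zeta^{2a+2m}$ gives $b_m^2\le C(1+B)(b_m+B)$. Integration by parts gives $b_j^2\le Cb_{j-1}(b_j+b_{j+1})$ for $1\le j<m$. Hölder's and Sobolev's inequalities give

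$$b_0\le\|\zeta^{a+1}r\|_{L_{2a/(a-1)}}^{a/(a+1)}\|r\|_{L_1(\Omega)}^{1/(a+1)}\le C(b_0+b_1)^{a/(a+1)}.$$

By induction, $b_j\le\tau b_{j+1}+C_\tau$ for all $j<m$ and $\tau>0$. Inserting this into the first estimate shows that all $b_j$ are bounded. Thus $(f_\lambda)$ is bounded in $W^m_{2,\mathrm{loc}}(\Omega)$.

Let $f$ and $\tilde f$ be two weak cluster points for $\lambda\to0$. By Lemma 3.1, both are selections of $\mathcal M^*$ on $\Omega$, so $f-\tilde f$ vanishes outside $K$. We use (21) with $g=\tilde f$ and $\varphi=1$ near $K$, and pass to the limit along a sequence converging to $f$. The term $\int\varphi|\nabla^mf_\lambda|^2$ is weakly lower semicontinuous, and all other terms converge by weak convergence and Rellich's theorem. This gives $\langle f,f-\tilde f\rangle\le0$.

Exchanging $f$ and $\tilde f$ and adding the two inequalities shows $f=\tilde f$. Since $m>d/2$, it follows that $f_\lambda$ converges uniformly on $K$. Outside $K$, Lemma 3.1 gives convergence in $L_1(\mathrm P_X)$. ∎

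***Proof of Theorem 2.6:*** Let $\mathrm Q_0$ be uniform on $\{\epsilon+1\le|y|\le\epsilon+2\}$, so that its set of minimizers is $[-1,1]$. Let $\mathrm Q_1$ be uniform on $[-\epsilon-1,\epsilon+1]$. Its excess risk $\psi$ satisfies $\psi(0)=0$ and $\psi(t)\ge c\min\{t^2,|t|\}$. Since $H$ is separable and dense, $L_1(\nu)$ is separable. Choose a sequence of measurable functions $g_j:X\to[-1,1]$ such that every tail of the sequence is $L_1(\nu)$-dense in the set of all such functions.

We start with $\mathrm P_0:=\nu\otimes\mathrm Q_0$ and $\lambda_0:=1$. Assume that the conditional distributions of $\mathrm P_{j-1}$ are translates of $\mathrm Q_1$ by values in $[-1,1]$ on $B_{j-1}:=A_1\cup\dots\cup A_{j-1}$, and equal $\mathrm Q_0$ elsewhere. Let $\bar g_j$ be the Bayes function of $\mathrm P_{j-1}$ that equals $g_j$ outside $B_{j-1}$. Put $\delta_j:=2^{-j}\delta\lambda_{j-1}$. By denseness, we can choose $\lambda_j\le\lambda_{j-1}/2$ with

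$$\inf_{f\in H}\ \lambda_j\|f\|_H^2+\|f-\bar g_j\|_{L_1(\nu)}\le\delta_j/j.$$

The ball $\{\lambda_j\|f\|_H^2\le1\}$ is totally bounded in $L_1(\nu)$, because the embedding $H\to L_2(\nu)$ is Hilbert–Schmidt. Lyapunov's convexity theorem provides a set $A_j$ with $\nu(A_j)=\delta_j$ that carries exactly the fraction $\delta_j$ of $\int\psi(f-\bar g_j)\,d\nu$ for each $f$ in a finite $\delta_j/(2j)$-net of this ball. Hence, for all $f$ in the ball,

$$\int_{A_j}\psi(f-\bar g_j)\,d\nu\ge\delta_j\int\psi(f-\bar g_j)\,d\nu-\delta_j/j.$$

We obtain $\mathrm P_j$ by replacing the conditional distribution at each $x\in A_j$ with the translate of $\mathrm Q_1$ by $\bar g_j(x)$. This changes nothing on $B_{j-1}$, and $\bar g_j$ is a Bayes function of $\mathrm P_j$. By the choice of $\lambda_j$, the function $f_{\mathrm P_j,\lambda_j}$ lies in the ball and has excess risk at most $\delta_j/j$. Therefore

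$$\int\psi(f_{\mathrm P_j,\lambda_j}-\bar g_j)\,d\nu\le2/j.$$

Each conditional distribution is changed at most once, so the $\mathrm P_j$ have a limit P. Its conditional distributions differ from $\mathrm Q_0$ on a set of measure at most $\delta$, and from those of $\mathrm P_j$ on a set of measure at most $2^{-j}\lambda_j$. By [9, Corollary 5.10],

$$\|f_{\mathrm P,\lambda_j}-f_{\mathrm P_j,\lambda_j}\|_H\le\lambda_j^{-1}\big\|(\mathbb E_{\mathrm P}-\mathbb E_{\mathrm P_j})\,h(x,y)k(x,\cdot)\big\|_H$$

for some function $h$ with $|h|\le1$, and the right hand side is at most $C2^{-j}$. Consequently, $\|f_{\mathrm P,\lambda_j}-\bar g_j\|_{L_1(\nu)}\to0$.

Finally, let $g$ be a Bayes function of P. Almost surely we have $|g|\le1$, and $g=\bar g_j$ on $B_{j-1}$. Hence $|g-\bar g_j|\le|g-g_j|$. Choosing a subsequence with $g_j\to g$ in $L_1(\nu)$ gives the assertion. ∎
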